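\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\adj}{adj}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{The Critical Neighborhood Radius in Sparsity Constrained\\
Optimization with Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how wide a Hamming neighborhood has to be when a function is minimized
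over $s$-sparse vectors subject to $m$ further convex constraints. The
constraints may be arbitrary linear ones, and no constraint qualification is
assumed. The objective and the nonlinear constraints have condition number at
most $\kappa$. For $r<k\le s$ and $s\ge 2r+m$, we prove that optimality within
radius $2r$ guarantees a value no worse than that of every feasible $k$-sparse
point if and only if $(r-m)(s-r)\ge\kappa^2r(k-r)$. Hence $2(m+1)$ is a critical
radius: below it, no increase of $s$ gives the guarantee. We then show that
bounds on the variables leave the critical radius unchanged, and that the Sparse
Neighborhood Search method of Lapucci, Levato, Rinaldi and Sciandrone attains the
guarantee. Finally, we prove that the same radius is enough for basic
feasibility, even with a nonconvex objective, where the known sufficient radius
can be as large as $2s$. The exact threshold rests on a volume sampling
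inequality for two blocks of columns.
\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\begin{array}{cl}
\displaystyle\min_x & f(x)\\
\text{s.t.} & \norm{x}_0\le s,\\
 & x\in X=\{x\in D\mid Ax\in C,\ g_i(x)\le0,\ i=1,\ldots,q\},
\end{array}
\end{equation}
where $f,g_i:\R^n\to\R$ are continuously differentiable, the $g_i$ are convex,
$A\in\R^{p\times n}$, the set $C\subseteq\R^p$ is closed and convex, and $D$ is a
product of closed intervals. We call $m=p+q$ the number of \emph{side
constraints}, and we suppose that $m\ge1$. The bounds defining $D$ are not counted
in $m$. A typical instance is portfolio selection \cite{Bienstock}, with a
budget constraint, a few return or exposure constraints, and bounds on all the
holdings.

Many methods for sparse problems exchange a few variables at a time between the
support and its complement (see, e.g., \cite{BeckEldar,BeckHallak,HM,YSZ}).
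Lapucci, Levato, Rinaldi and Sciandrone \cite{LLRS} developed this idea for an
arbitrary convex set $X$. Their Sparse Neighborhood Search (SNS) method explores
the supports within Hamming distance $\rho$ of the current one. They show that the
limit points of its unsuccessful iterates are basic feasible if
$\rho\ge2(s-\delta^*)$, where $\delta^*$ is the smallest cardinality of such a
point. As $\delta^*$ is unknown in advance, this condition can be ensured only by
taking $\rho=2s$, which is complete enumeration. Their experiments, carried out
without side constraints, use $\rho\le4$ and show better solutions for larger
$\rho$. This leads to our question: \emph{which radius do the side constraints
make necessary, and what does a given radius guarantee?}

Since \eqref{eq:prob} is NP-hard, we follow the common practice of comparing an
$s$-sparse point with
\[
f_k^*=\inf\{f(z)\mid z\in X,\ \norm{z}_0\le k\},\qquad k\le s.
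\]
For $X=\R^n$ and an objective with condition number $\kappa$, single exchanges and
hard thresholding reach $f_k^*$ when $s$ is of order $\kappa^2k$ \cite{SSZ,JTK}.
For hard thresholding, the sharp threshold is $\kappa^2k$ \cite{LiuBarber}. The
order $\kappa^2k$ is also necessary for orthogonal matching pursuit with
replacement \cite{AS}. Methods based on shrinkage or adaptive regularization need
only $s=O(\kappa k)$ \cite{LiuBarber,AS}, and this exponent is optimal in
polynomial time under a small-set expansion hypothesis \cite{LMW}.

Much less is known when $X\ne\R^n$. Fujii \cite{Fujii} analyzes local search under
combinatorial constraints on the support, but leaves the values of the variables
free. The closest result we know is that of de Vazelhes, Yuan and Gu \cite{VYG}.
For $f\ge0$ and $\varepsilon\in(0,1/2]$, their hard thresholding method reaches
$(1+2\varepsilon)f_k^*$ in the limit when
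$s\ge4(1-\varepsilon)^2\kappa^2k/\varepsilon^2$. It requires that projecting a
sparse vector onto $X$ never enlarges its support, which already fails for the
budget constraint $\sum_ix_i=1$.

Here we allow arbitrary $A$ and $C$, lose no multiplicative factor, and obtain a
necessary and sufficient condition. Let $f$ and the $g_i$ have condition number at
most $\kappa$, let $D=\R^n$, and let $r=\lfloor\rho/2\rfloor$ satisfy $1\le r<k$
and $s\ge2r+m$. We prove that, on every such instance, all the points that are
optimal within radius $\rho$ have value at most $f_k^*$ if and only if
\begin{equation}\label{eq:law}
(r-m)(s-r)\ \ge\ \kappa^2\,r\,(k-r).
\end{equation}
Thus each side constraint uses up one of the $r$ exchanges. If $r\le m$, the
guarantee fails for every $s$, even when $\kappa=1$. If $r\ge m+1$, it holds at a
sparsity level that depends neither on $n$ nor on the entries of $A$. With sign
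constraints on the variables, \eqref{eq:law} remains sufficient once $s$ is
replaced by $s-m$; with arbitrary bounds, once $k$ is replaced by $k+m$. We also
show that SNS attains these guarantees, and that $\rho=2(m+1)$ is the smallest
radius that ensures basic feasibility on all instances.

The rest of the paper has the following structure. Section~\ref{sec:prelim}
contains the definitions and some elementary facts. In Section~\ref{sec:threshold}
we establish the threshold \eqref{eq:law}, and in Section~\ref{sec:bounds} we add
bounds on the variables. Section~\ref{sec:conv} draws the consequences for SNS,
and Section~\ref{sec:concl} concludes. The volume sampling inequality is proved
in Appendix~\ref{sec:app}.

\section{Definitions and preliminary results}\label{sec:prelim}
We adopt the notation of \cite{LLRS}. The support of a vector $x$ is $I_1(x)$, its
complement is $I_0(x)$, and $x_E$ is the subvector indexed by $E$. We write $\X$
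for the feasible set of \eqref{eq:prob}, $\Pi_K$ for the projection onto a closed
convex set $K$, and $d_H$ for the Hamming distance. In the mixed-integer
reformulation of \cite{BKS}, a binary vector $y$ marks the variables that are
forced to vanish:
\[
\Y=\{y\in\{0,1\}^n\mid |I_0(y)|\le s\},\qquad
\X(y)=\{x\in X\mid I_1(x)\subseteq I_0(y)\}.
\]
A pair $(x,y)$ is feasible if $y\in\Y$ and $x\in\X(y)$. We say that $x$ is
stationary on $\X(y)$ if $\nabla f(x)^\top(z-x)\ge0$ for all $z\in\X(y)$.
Equivalently, the residual $\chi(x,y)=\norm{x-\Pi_{\X(y)}[x-\nabla f(x)]}$ is zero.

\begin{definition}
Let $\Y_\rho(y)=\{\hat y\in\Y\mid d_H(y,\hat y)\le\rho,\ \X(\hat y)\ne\emptyset\}$.
The neighborhood of radius $\rho$ of a feasible pair $(x,y)$ is
\[
\N_\rho(x,y)=\{(\Pi_{\X(\hat y)}(x),\hat y)\mid\hat y\in\Y_\rho(y)\}.
\]
\end{definition}

In \cite{LLRS}, the entries of $x$ with $y_i\ne\hat y_i$ are set to zero before
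projecting. That operation is the projection onto a coordinate subspace containing
$\X(\hat y)$, so the two definitions agree.

\begin{definition}
A feasible pair $(x^*,y^*)$ is
\begin{enumerate}[label=(\roman*)]
\item $\N_\rho$-stationary \cite{LLRS} if every
$(\hat x,\hat y)\in\N_\rho(x^*,y^*)$ has $f(\hat x)\ge f(x^*)$, and $\hat x$ is
stationary on $\X(\hat y)$ whenever equality holds;
\item $\N_\rho$-optimal if $f(w)\ge f(x^*)$ for all $\hat y\in\Y_\rho(y^*)$ and
all $w\in\X(\hat y)$.
\end{enumerate}
\end{definition}

The second property implies the first, and it is the one needed for global
statements. Indeed, if $X=\R^n$ and $f$ is strictly convex, any minimizer over
$\X(y)$ with $s$ nonzero entries is $\N_\rho$-stationary for every $\rho$, because
its other neighbors $\hat x$ are different points of $\X(y)$. We will see in
Section~\ref{sec:conv} that SNS delivers the stronger property.

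\begin{lemma}\label{lem:support}
Let $y\in\Y$ and $r=\lfloor\rho/2\rfloor$.
\begin{enumerate}[label=(\roman*)]
\item If $|V|\le s$ and $|V\setminus I_0(y)|\le r$, then some $\hat y\in\Y$ satisfies
$V\subseteq I_0(\hat y)$ and $d_H(y,\hat y)\le\rho$.
\item If $|I_0(y)|=s$ and $\hat y\in\Y_\rho(y)$, then
$|I_0(\hat y)\setminus I_0(y)|\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $V\cup I_0(y)$ has at most $s+r$ elements. Deleting at most $r$ of
them, none in $V$, gives an admissible set $I_0(\hat y)$. (ii) At least as many
indices leave $I_0(y)$ as enter it.
\end{proof}

Except in Section~\ref{sec:bf}, we work under the following hypothesis.

\begin{assumption}\label{ass:cond}
For each $\phi\in\{f,g_1,\ldots,g_q\}$ there is $L_\phi>0$ such that
\[
\frac{L_\phi}{2\kappa}\norm{w-v}^2\le\phi(w)-\phi(v)-\nabla\phi(v)^\top(w-v)
\le\frac{L_\phi}{2}\norm{w-v}^2\qquad\forall\,v,w\in\R^n.
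\]
\end{assumption}

Linear equalities and inequalities belong in $Ax\in C$ and are unrestricted. Some
hypothesis on the $g_i$ is unavoidable if constraints are to be counted, since one
convex inequality $\norm{Bx}^2\le0$ encodes any number of equations.

\begin{lemma}\label{lem:transfer}
Let $x,z\in X$, $t\in[0,1]$ and $v=(1-t)x+tz$. For all $w\in\R^n$ and
$\phi\in\{f,g_1,\ldots,g_q\}$,
\begin{equation}\label{eq:transfer}
\begin{aligned}
\phi(w)\le{}&(1-t)\phi(x)+t\phi(z)+(\nabla\phi(v)-L_\phi v)^\top(w-v)\\
&+\frac{L_\phi}{2}\Big(\norm{w}^2-\norm{v}^2-\frac{t(1-t)}{\kappa}\norm{x-z}^2\Big).
\end{aligned}
\end{equation}
In particular, let $G(v)\in\R^{(m+1)\times n}$ consist of the rows of $A$ and the
$q+1$ rows $(\nabla\phi(v)-L_\phi v)^\top$. If
\begin{equation}\label{eq:target}
w\in D,\qquad G(v)w=G(v)v,\qquad
\norm{w}^2-\norm{v}^2\le\frac{t(1-t)}{\kappa}\norm{x-z}^2,
\end{equation}
then $w\in X$ and $f(w)\le(1-t)f(x)+tf(z)$.
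\end{lemma}
\begin{proof}
The lower bound in Assumption~\ref{ass:cond}, applied at $v$ to $x$ and to $z$,
gives
\[
\phi(v)\le(1-t)\phi(x)+t\phi(z)-\frac{L_\phi}{2\kappa}t(1-t)\norm{x-z}^2.
\]
Adding the upper bound and using
$\norm{w-v}^2=\norm{w}^2-\norm{v}^2-2v^\top(w-v)$, we get \eqref{eq:transfer}.
Under \eqref{eq:target} we have $Aw=Av\in C$ and
$\phi(w)\le(1-t)\phi(x)+t\phi(z)$ for every $\phi$.
\end{proof}

All our positive global results come from the following property.

\begin{definition}\label{def:exchange}
Let $k\le s$ and $\tau\in(0,1]$. Problem \eqref{eq:prob} has the $(r,k)$-exchange
property with rate $\tau$ if, for all $x\in\X$ and all $z\in X$ with
$\norm{z}_0\le k$, there are $t\in[\tau,1]$ and $w\in\X$ such that
\[
|I_1(w)\setminus I_1(x)|\le r,\qquad f(w)\le(1-t)f(x)+tf(z).
\]
\end{definition}

\begin{lemma}\label{lem:progress}
Suppose that the $(r,k)$-exchange property holds with rate $\tau$, and let
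$\rho\ge2r$. For every feasible pair $(x,y)$ with $f(x)>f_k^*$, there are
$\hat y\in\Y_\rho(y)$ and $w\in\X(\hat y)$ such that
\[
f(w)-f_k^*\le(1-\tau)(f(x)-f_k^*).
\]
Hence every $\N_\rho$-optimal pair $(x^*,y^*)$ satisfies $f(x^*)\le f_k^*$.
\end{lemma}
\begin{proof}
By strong convexity, $f_k^*$ is attained at some $z$. Take $w$ from
Definition~\ref{def:exchange} and apply Lemma~\ref{lem:support}(i) to $V=I_1(w)$.
\end{proof}

For $r\ge k$ the exchange property holds trivially with $w=z$, so we concentrate
on $r<k$.

\section{The exact threshold}\label{sec:threshold}
We begin by fixing some notation, which is also used in Section~\ref{sec:bounds}.
Given $x$ and $z$ as in Definition~\ref{def:exchange}, we set
\begin{gather*}
E_1=I_1(z)\setminus I_1(x),\qquad E_2=I_1(x)\setminus I_1(z),\qquad E=E_1\cup E_2,
\qquad o=|I_1(x)\cap I_1(z)|,\\
N_1=k-o,\qquad N_2=s-o,\qquad \sigma_z=\norm{z_{E_1}},\qquad \sigma_x=\norm{x_{E_2}}.
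\end{gather*}
Then $|E_h|\le N_h$ for $h=1,2$, and the point $v=(1-t)x+tz$ satisfies
\begin{equation}\label{eq:norms}
\norm{v_{E_1}}=t\sigma_z,\qquad\norm{v_{E_2}}=(1-t)\sigma_x,\qquad
\sigma_x^2+\sigma_z^2\le\norm{x-z}^2.
\end{equation}
If $|E_1|\le r$, we can take $t=1$ and $w=z$. We therefore always assume
$|E_1|>r$, so that $N_1>r$ and $\sigma_z>0$. We look for a point $w$ such that
\begin{equation}\label{eq:pattern}
w_i=v_i\quad(i\notin E),\qquad\norm{w_{E_1}}_0\le r,\qquad\norm{w_E}_0\le N_2.
\end{equation}
Such a point has $\norm{w}_0\le s$ and $|I_1(w)\setminus I_1(x)|\le r$. For $r>m$ we
also put
\[
Q=\frac{\kappa^2r}{r-m}\ge1,\qquad\tau_k=\frac{r-m}{r-m+\kappa(k-r)}.
\]

By Lemma~\ref{lem:transfer}, we have to thin out two blocks of $v$ while
preserving $m+1$ linear forms and controlling the norm. For a single block, keeping
$r$ out of $N$ coordinates costs a factor $(N-m)/(r-m)$ in the squared norm, as is
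known from subset selection for matrices \cite{HoogMattheij,AB,DW}. Using this on
each block separately charges the $m$ constraints twice. The next lemma, proved in
Appendix~\ref{sec:app}, charges them only once.

\begin{lemma}\label{lem:two}
Let $E$ be the disjoint union of $E_1$ and $E_2$. For $h=1,2$, let $r_h$ and $N_h$
be integers with $0\le m<r_h\le N_h$ and $|E_h|\le N_h$, and define
$c_h(j)=(N_h-j)/(r_h-j)$. For every $G\in\R^{(m+1)\times E}$ and $v\in\R^E$ there is
$w\in\R^E$ with $Gw=Gv$, $\norm{w_{E_1}}_0\le r_1$, $\norm{w_{E_2}}_0\le r_2$ and
\[
\norm{w}^2\le\max\big\{c_1(m)\norm{v_{E_1}}^2+c_2(0)\norm{v_{E_2}}^2,\
c_1(0)\norm{v_{E_1}}^2+c_2(m)\norm{v_{E_2}}^2\big\}.
\]
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $D=\R^n$, $m<r<k\le s$ and $s\ge2r+m$. If \eqref{eq:law} holds, then problem
\eqref{eq:prob} has the $(r,k)$-exchange property with rate $\tau_k$.
\end{proposition}
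\begin{proof}
Condition \eqref{eq:law} reads $s-r\ge Q(k-r)$. Since $s-r\ge r+m$, we also have
\[
s-r-m\ge\frac{r}{r+m}(s-r)\ge Q'(k-r),\qquad
Q'=\frac{rQ}{r+m}=\frac{\kappa^2r^2}{r^2-m^2}\ge1.
\]
As $Q,Q'\ge1$, both inequalities survive when $o$ is subtracted from $s$ and $k$:
\begin{equation}\label{eq:shift}
N_2-r\ge Q(N_1-r),\qquad N_2-r-m\ge Q'(N_1-r)>0.
\end{equation}
Thus $r_1=r$ and $r_2=N_2-r$ are admissible in Lemma~\ref{lem:two}. With
$\alpha=(N_1-r)/(r-m)$, we obtain from \eqref{eq:shift}
\begin{equation}\label{eq:c}
\begin{aligned}
c_1(m)-1&=\alpha, &\qquad c_2(0)-1&=\frac{r}{N_2-r}\le\frac1{\kappa^2\alpha},\\
c_1(0)-1&=\Big(1-\frac mr\Big)\alpha, &
c_2(m)-1&=\frac{r}{N_2-r-m}\le\Big(1+\frac mr\Big)\frac1{\kappa^2\alpha}.
\end{aligned}
\end{equation}

Now choose
\[
\lambda=\max\Big\{1,\frac{\sigma_x}{\sigma_z}\Big\},\qquad
t=\frac{\lambda}{\lambda+\kappa\alpha}\ge\frac1{1+\kappa\alpha}\ge\tau_k,
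\]
and let $v=(1-t)x+tz$. Apply Lemma~\ref{lem:two} to $v_E$ and to the columns of
$G(v)$ indexed by $E$, and complete the resulting vector by $w_i=v_i$ outside $E$.
Then \eqref{eq:pattern} holds and $G(v)w=G(v)v$. By \eqref{eq:norms} and
\eqref{eq:c},
\[
\norm{w}^2-\norm{v}^2\le
\max\Big\{P_1+P_2,\ \Big(1-\frac mr\Big)P_1+\Big(1+\frac mr\Big)P_2\Big\},
\]
where, using $t/(1-t)=\lambda/(\kappa\alpha)$,
\[
P_1=\alpha t^2\sigma_z^2=\frac{t(1-t)}{\kappa}\,\lambda\sigma_z^2,\qquad
P_2=\frac{(1-t)^2\sigma_x^2}{\kappa^2\alpha}
=\frac{t(1-t)}{\kappa}\,\frac{\sigma_x^2}{\lambda}.
\]
Since $\lambda\ge\sigma_x/\sigma_z$, we have $P_1\ge P_2$, and the maximum equals
$P_1+P_2$. Moreover, $\lambda\sigma_z^2+\sigma_x^2/\lambda$ is either
$\sigma_x^2+\sigma_z^2$ or $2\sigma_x\sigma_z$, so it is at most $\norm{x-z}^2$.
Hence \eqref{eq:target} holds, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

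For the converse, we use the constraints to make $m$ useless variables enter the
support whenever a useful one does.

\begin{proposition}\label{prop:lower}
Let $1\le r=\lfloor\rho/2\rfloor<k\le s$ and $n\ge s+k$, and suppose that
\eqref{eq:law} fails. There are a quadratic $f$ with condition number $\kappa$, a
subspace $X$ defined by $m$ linear equations, and an $\N_\rho$-optimal pair
$(x^*,y^*)$ such that $f(x^*)>f_k^*$.
\end{proposition}
\begin{proof}
If $m\ge k$, we use only $k-1$ nontrivial equations; since $r\le k-1$, condition
\eqref{eq:law} still fails with $k-1$ in place of $m$. So we may assume $m<k$. Take
disjoint index sets $S,T,M$ of sizes $s$, $k-m$ and $m$. Let
$u_S=\mathbf 1_S/\sqrt{s}$ and $u_T=\mathbf 1_T/\sqrt{k-m}$, and write
\[
a=u_S^\top x,\qquad b=u_T^\top x,\qquad x^\perp=x-au_S-bu_T.
\]
For parameters $\gamma,\epsilon>0$ to be chosen, define
\[
f(x)=\kappa\norm{x^\perp}^2+\frac{\kappa+1}{2}(a+b-1)^2-2ab-\gamma b,\qquad
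X=\{x\mid x_j=\epsilon b\ \ \forall j\in M\}.
\]
The Hessian of $f$ has eigenvalue $2$ along $u_S-u_T$ and $2\kappa$ on the
orthogonal complement. Let $x^*=u_S$ and $I_0(y^*)=S$. This pair is feasible, and
$f(x^*)=0$.

Consider $\hat y\in\Y_\rho(y^*)$ and $x\in\X(\hat y)$, and put $U=I_0(\hat y)$. By
Lemma~\ref{lem:support}(ii), $|U\setminus S|\le r$. If $M\not\subseteq U$ or
$U\cap T=\emptyset$, then $b=0$. In this case $f(x)\ge0$, with equality only for
$x=x^*$.

Otherwise, $h=m+|U\cap T|$ satisfies $m<h\le r$, and $|U\cap S|\le s-h$. The
Cauchy--Schwarz inequality gives $a^2\le\frac{s-h}{s}\norm{x_S}^2$ and
$b^2\le\frac{h-m}{k-m}\norm{x_T}^2$. Therefore
\[
\norm{x^\perp}^2\ge\norm{x_S}^2-a^2+\norm{x_T}^2-b^2\ge\beta_ha^2+\alpha_hb^2,
\qquad\beta_h=\frac{h}{s-h},\quad\alpha_h=\frac{k-h}{h-m}.
\]
Both $(k-h)/(s-h)$ and $h/(h-m)$ are nonincreasing in $h$, so the failure of
\eqref{eq:law} yields
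\[
\kappa^2\alpha_h\beta_h\ge\frac{\kappa^2r(k-r)}{(r-m)(s-r)}>1.
\]
Hence the form $\kappa\beta_ha^2+\kappa\alpha_hb^2-2ab$ is positive definite, and
\[
F_h(a,b)=\kappa\beta_ha^2+\kappa\alpha_hb^2-2ab+\frac{\kappa+1}{2}(a+b-1)^2
\]
is everywhere positive and grows quadratically. We can thus fix $\gamma>0$,
independently of $\epsilon$, so that $F_h(a,b)>\gamma|b|$ for all $a,b$ and all
integers $h\in(m,r]$. Then $f(x)\ge F_h(a,b)-\gamma b>0$.

This proves that $(x^*,y^*)$ is $\N_\rho$-optimal. On the other hand,
$z=u_T+\epsilon\mathbf 1_M$ belongs to $X$, has $k$ nonzero entries, and satisfies
$f(z)=\kappa m\epsilon^2-\gamma<0$ for small $\epsilon$.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
Let $m\ge1$, $\kappa\ge1$, $1\le r=\lfloor\rho/2\rfloor<k\le s$, $s\ge2r+m$ and
$n\ge s+k$. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
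\item in every problem \eqref{eq:prob} with $D=\R^n$ and $m$ side constraints that
satisfies Assumption~\ref{ass:cond}, every $\N_\rho$-optimal pair $(x^*,y^*)$ has
$f(x^*)\le f_k^*$;
\item $(r-m)(s-r)\ge\kappa^2r(k-r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (ii) holds, then $r>m$, and (i) follows from Proposition~\ref{prop:upper} and
Lemma~\ref{lem:progress}. If (ii) fails, so does (i), by
Proposition~\ref{prop:lower}.
\end{proof}

\begin{example}
Let $m=2$, $\kappa=2$ and $k=10$. The smallest $s\ge k$ for which the guarantee
holds in every dimension is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\rho$ & $\le5$ & $6,7$ & $8,9$ & $10,11$ & $12,13$\\ \hline
$s$ & none & $87$ & $52$ & $39$ & $30$
\end{tabular}
\end{center}
\end{example}

\begin{remark}
A constraint qualification at $x^*$ does not lower the threshold. In the proof of
Proposition~\ref{prop:lower}, choose linearly independent vectors $d^j$, $j\in M$,
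supported in $S$ and orthogonal to $u_S$, and use the constraints
$x_j=\epsilon b+\epsilon'(d^j)^\top x$. For $\epsilon'>0$, their gradients and the
unit vectors $e_i$, $i\notin S$, are linearly independent; this is the CC-LICQ
condition of \cite[Section 4]{LLRS}. The points $x^*$ and $z$ stay feasible. For
small $\epsilon'$ the pair $(x^*,y^*)$ also stays $\N_\rho$-optimal. Otherwise,
along a sequence $\epsilon'\to0$, there would be feasible points with $f<0$
supported in a fixed neighboring set $U\ne S$. Any of their accumulation points is
feasible for $\epsilon'=0$ and has $f\le0$, so it equals $x^*$. This forces $U=S$,
a contradiction.
\end{remark}

\begin{remark}
Changing the shape of the neighborhood does not avoid a size of order $n^{m+1}$. For
$k=m+1$, the point $x^*$ above is optimal on every support that misses an element of
$T\cup M$, and $T\cup M$ can be any $(m+1)$-subset of the complement of $S$.
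Consider a neighborhood whose vectors $\hat y$ are determined by $(x,y)$ alone. To
guarantee the value $f^*_{m+1}$, it must contain at least
$\binom{n-s}{m+1}/\binom{s}{m+1}$ of them at $(x^*,y^*)$.
\end{remark}

\section{Results under bounds on the variables}\label{sec:bounds}
If bounds were counted as side constraints, we would have $m\ge n$, and
Theorem~\ref{th:main} would give no guarantee. We now show that they need not be
counted. We start with sign constraints, for which we use a sign-preserving form
of the backward elimination in \cite{HoogMattheij,AB}.

\begin{lemma}\label{lem:sign}
Let $G$ have $m+1$ rows, let $\norm{v}_0\le N$, and let $m<r\le N$. There is $w$
with $Gw=Gv$, $I_1(w)\subseteq I_1(v)$, $w_iv_i\ge0$ for all $i$, and
\[
\norm{w}_0\le r,\qquad\norm{w}^2\le\frac{N-m}{r-m}\norm{v}^2.
\]
\end{lemma}
\begin{proof}
The factors telescope, so it is enough to treat $r=N-1$ and $\norm{v}_0=N$. After
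deleting columns and changing signs, we may assume that $v\in\R^N$ is positive. Let
$\bar v$ be the point of least norm in $\{w\ge0\mid Gw=Gv\}$. If it has a zero entry,
we are done. Otherwise $\bar v$ is orthogonal to $\ker G$. Let $P$ be the orthogonal
projector onto $\ker G$, whose trace is at least $N-m-1\ge1$. Choose $i$ minimizing
$\bar v_i^2/P_{ii}$ among the indices with $P_{ii}>0$, and call the minimum
$\Delta^2$. Then $\Delta^2P_{jj}\le\bar v_j^2$ for all $j$, and so
$\Delta^2\le\norm{\bar v}^2/(N-m-1)$.

The point $w=\bar v-(\bar v_i/P_{ii})Pe_i$ satisfies $Gw=Gv$, $w_i=0$ and
$\norm{w-\bar v}=\Delta$. It is nonnegative, because
$|w_j-\bar v_j|=|(Pe_j)^\top(w-\bar v)|\le\Delta\sqrt{P_{jj}}\le\bar v_j$. Finally,
$\norm{w}^2=\norm{\bar v}^2+\Delta^2\le\frac{N-m}{N-m-1}\norm{v}^2$.
\end{proof}

For general bounds we pass to a vertex of a linear program. This is a classical
rounding device; related arguments are used to sparsify solutions of convex
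relaxations in \cite{AAE,YiLi}.

\begin{theorem}\label{th:bounds}
Let $m<r<k\le s$ and $\rho\ge2r$. Assume that one of the following conditions holds:
\begin{enumerate}[label=(\roman*)]
\item each factor of $D$ is $\R$, $[0,\infty)$ or $(-\infty,0]$, and
$(r-m)(s-m-r)\ge\kappa^2r(k-r)$;
\item $D$ is arbitrary, and $(r-m)(s-r)\ge\kappa^2r(k+m-r)$.
\end{enumerate}
Then the $(r,k)$-exchange property holds, with rate $\tau_k$ in case (i) and
$\tau_{k+m}$ in case (ii). In particular, every $\N_\rho$-optimal pair $(x^*,y^*)$
satisfies $f(x^*)\le f_k^*$.
\end{theorem}
\begin{proof}
In both cases we will define $\alpha,\beta>0$ with $\kappa^2\alpha\beta\le1$, and
take $t=1/(1+\kappa\alpha)$ and $v=(1-t)x+tz$. By \eqref{eq:norms}, this gives
\begin{equation}\label{eq:budget}
\alpha\norm{v_{E_1}}^2+\beta\norm{v_{E_2}}^2
\le\frac{t(1-t)}{\kappa}(\sigma_z^2+\sigma_x^2)
\le\frac{t(1-t)}{\kappa}\norm{x-z}^2.
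\end{equation}

Case (i). Since $Q\ge1$, the hypothesis implies $N_2-r-m\ge Q(N_1-r)>0$. We can thus
take $\alpha=(N_1-r)/(r-m)$ and $\beta=r/(N_2-r-m)$, and then $t\ge\tau_k$. Apply
Lemma~\ref{lem:sign}, with the corresponding columns of $G(v)$, to reduce $v_{E_1}$
to $r$ nonzero entries and $v_{E_2}$ to $N_2-r$. The squared norms of the two blocks
grow at most by the factors $1+\alpha$ and $1+\beta$. The resulting point $w$
satisfies \eqref{eq:pattern}, lies in $D$, and satisfies \eqref{eq:target} by
\eqref{eq:budget}. Lemma~\ref{lem:transfer} gives the claim.

Case (ii). Now $N_2-r\ge Q(N_1+m-r)>0$. We take $\alpha=(N_1+m-r)/(r-m)$ and
$\beta=r/(N_2-r)$, so that $t\ge\tau_{k+m}$. Add to $E_h$ fictitious indices, with
$v_i=0$, until $|E_h|=N_h$. Let
\[
\bar\zeta_i=\frac1{1+\alpha}=\frac{r-m}{N_1}\quad(i\in E_1),\qquad
\bar\zeta_i=\frac1{1+\beta}=\frac{N_2-r}{N_2}\quad(i\in E_2).
\]
For $\zeta\in[0,1]^E$, define $w(\zeta)\in\R^n$ by $w_i=\zeta_iv_i/\bar\zeta_i$ on $E$
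and $w_i=v_i$ elsewhere. Since $t(1+\alpha)\le1$ and $(1-t)(1+\beta)\le1$, each
$w_i$ lies between $x_i$ and $z_i$. Hence $w(\zeta)\in D$. From $\zeta_i^2\le\zeta_i$
we get
\[
\norm{w(\zeta)}^2-\norm{v}^2\le
R(\zeta):=\sum_{i\in E}\big(\zeta_i/\bar\zeta_i^2-1\big)v_i^2.
\]
Let $\Lambda_\phi(\zeta)$ be the right-hand side of \eqref{eq:transfer} at
$w=w(\zeta)$, with $\norm{w}^2-\norm{v}^2$ replaced by $R(\zeta)$. This function is
affine in $\zeta$, and $\phi(w(\zeta))\le\Lambda_\phi(\zeta)$. As $w(\bar\zeta)=v$,
inequality \eqref{eq:budget} gives
$\Lambda_\phi(\bar\zeta)\le(1-t)\phi(x)+t\phi(z)$.

Minimize $\Lambda_f$ over the points $\zeta\in[0,1]^E$ such that
\[
Aw(\zeta)=Av,\quad\Lambda_{g_i}(\zeta)=\Lambda_{g_i}(\bar\zeta)\ \ (i\le q),\quad
\sum_{i\in E_1}\zeta_i=r-m,\quad\sum_{i\in E_2}\zeta_i=N_2-r.
\]
This polytope contains $\bar\zeta$. Let $\zeta$ be an optimal vertex and
$w=w(\zeta)$. Then $w\in X$ and $f(w)\le(1-t)f(x)+tf(z)$.

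It remains to count the nonzero entries. Let $n_h$ be the number of indices
$i\in E_h$ with $0<\zeta_i<1$, and let $n_h'=\max\{n_h-1,0\}$. The corresponding
$n_1+n_2$ columns of the system are linearly independent, and the row of the $h$-th
sum vanishes on them if $n_h=0$. Hence $n_1'+n_2'\le m$. Both sums are integers, so
\[
\norm{\zeta_{E_1}}_0\le r-m+n_1',\qquad\norm{\zeta_{E_2}}_0\le N_2-r+n_2'.
\]
Thus $w$ satisfies \eqref{eq:pattern}, and the exchange property holds. The last
assertion follows from Lemma~\ref{lem:progress}.
\end{proof}

\begin{remark}
In Proposition~\ref{prop:lower}, both $x^*$ and $z$ lie in $[0,1]^n$ for small
$\epsilon$. The example therefore remains valid for $D=[0,\infty)^n$ and
$D=[0,1]^n$, and \eqref{eq:law} is still necessary. So, for $k>m$, the critical
radius is $2(m+1)$ with or without bounds. With sign constraints, and also for
$D=\R^n$ in the range $s<2r+m$ excluded from Theorem~\ref{th:main}, case (i)
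determines the threshold on $s$ up to an additive term $m$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
We recall the SNS method \cite[Section 3]{LLRS}. Its input is a feasible pair
$(x^0,y^0)$ and parameters $\xi,\eta_0,\mu_0>0$ and $\theta,\delta\in(0,1)$. We write
$\mathrm{PGLS}(x,y)$ for the result of one Armijo line search from $x$ in the
direction $\Pi_{\X(y)}[x-\nabla f(x)]-x$; it never increases $f$. Iteration $\ell$
consists of the following steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Put $\tilde x^\ell=\mathrm{PGLS}(x^\ell,y^\ell)$ and
$\mu_{\ell+1}=\delta\mu_\ell$.
\item For each $(\hat x,\hat y)\in\N_\rho(\tilde x^\ell,y^\ell)$ with
$f(\hat x)\le f(\tilde x^\ell)+\xi$, generate $u^1=\hat x$ and
$u^{j+1}=\mathrm{PGLS}(u^j,\hat y)$. If $f(u^{j+1})\le f(\tilde x^\ell)-\eta_\ell$,
end the iteration with $(x^{\ell+1},y^{\ell+1})=(u^{j+1},\hat y)$ and
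$\eta_{\ell+1}=\eta_\ell$. Failing this, discard the neighbor as soon as
$\chi(u^j,\hat y)\le\chi(x^\ell,y^\ell)+\mu_\ell$.
\item If no neighbor is accepted, put
$(x^{\ell+1},y^{\ell+1})=(\tilde x^\ell,y^\ell)$. Take $\eta_{\ell+1}=\theta\eta_\ell$
if $f(x^{\ell+1})>f(x^\ell)-\eta_\ell$, and $\eta_{\ell+1}=\eta_\ell$ otherwise.
\end{enumerate}

The iterates indexed by $K_u=\{\ell\mid\eta_\ell<\eta_{\ell-1}\}$ are called
unsuccessful. We use the following known facts.

\begin{proposition}[{\cite[Section 3.1]{LLRS}}]\label{prop:known}
Let $\nabla f$ be Lipschitz continuous, and let $\{x\in\X\mid f(x)\le f(x^0)+\xi\}$ be
compact. Then each iteration of SNS is finite, $\{x^\ell\}$ is bounded,
$\{f(x^\ell)\}$ is nonincreasing, $K_u$ is infinite, and $\eta_\ell$, $\mu_\ell$ and
$\chi(x^\ell,y^\ell)$ tend to zero. All accumulation points of
$\{(x^\ell,y^\ell)\}_{K_u}$ are $\N_\rho$-stationary.
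\end{proposition}

\subsection{Global guarantees}
Assumption~\ref{ass:cond} implies the hypotheses of Proposition~\ref{prop:known}. Let
$\bar x$ be the minimizer of $f$ over $\R^n$. We first check that the test involving
$\xi$ does not hide useful neighbors.

\begin{lemma}\label{lem:screen}
Let $K$ be a closed convex set containing a point $w$ with $f(w)\le f(x)$. Then
\[
f(\Pi_K(x))\le f(x)+(2\kappa-1)(f(x)-f(\bar x)).
\]
\end{lemma}
\begin{proof}
Let $\hat x=\Pi_K(x)$ and $c=(x+w)/2$. The inequality
$(x-\hat x)^\top(w-\hat x)\le0$ says that $\norm{\hat x-c}\le\norm{x-w}/2$. By the
parallelogram law,
\[
\norm{\hat x-\bar x}^2\le2\norm{c-\bar x}^2+\tfrac12\norm{x-w}^2
=\norm{x-\bar x}^2+\norm{w-\bar x}^2.
\]
Assumption~\ref{ass:cond} at $\bar x$ now gives
\[
f(\hat x)-f(\bar x)\le\kappa(f(x)-f(\bar x))+\kappa(f(w)-f(\bar x))
\le2\kappa(f(x)-f(\bar x)).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:sns}
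Let $\xi\ge(2\kappa-1)(f(x^0)-f(\bar x))$. Then all accumulation points of
$\{(x^\ell,y^\ell)\}_{K_u}$ are $\N_\rho$-optimal. Consequently, if $\rho\ge2r$ and the
hypotheses of Proposition~\ref{prop:upper} or of Theorem~\ref{th:bounds} hold, then
\[
\lim_{\ell\to\infty}f(x^\ell)\le f_k^*.
\]
\end{theorem}
\begin{proof}
Let $(x^*,y^*)$ be such an accumulation point. Along an infinite set of iterations
$\ell$ that reach Step 3, we have $y^\ell=y^*$ and $\tilde x^\ell=x^{\ell+1}\to x^*$.
The pair $(x^*,y^*)$ is feasible, and $f(x^*)\le f(\tilde x^\ell)\le f(x^0)$.

Suppose that $f(w)<f(x^*)$ for some $\hat y\in\Y_\rho(y^*)$ and $w\in\X(\hat y)$. By
Lemma~\ref{lem:screen} with $K=\X(\hat y)$, the neighbor associated with $\hat y$ is
examined in each of these iterations. It is then discarded at a point
$\hat u^\ell\in\X(\hat y)$ such that
\[
\chi(\hat u^\ell,\hat y)\le\chi(x^\ell,y^\ell)+\mu_\ell,\qquad
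f(\tilde x^\ell)-\eta_\ell<f(\hat u^\ell)\le f(x^0)+\xi.
\]
These points are bounded. By Proposition~\ref{prop:known}, any accumulation point
$\hat u$ satisfies $\chi(\hat u,\hat y)=0$ and $f(\hat u)\ge f(x^*)>f(w)$. This is
impossible, since a stationary point of the convex function $f$ minimizes it over
$\X(\hat y)$. The last claim follows from Lemma~\ref{lem:progress} and the
monotonicity of $\{f(x^\ell)\}$.
\end{proof}

\begin{remark}
If SNS is started at the pair of Proposition~\ref{prop:lower}, it never moves,
whatever its parameters. In the setting of Theorem~\ref{th:main}, condition
\eqref{eq:law} is therefore also the exact threshold for SNS with an arbitrary
starting point. For the variant that solves all the subproblems in the neighborhood
and moves to the best solution, Lemma~\ref{lem:progress} gives in addition the linear
rate $f(x^\ell)-f_k^*\le(1-\tau)^\ell\max\{f(x^0)-f_k^*,0\}$ when $f_k^*$ is finite,
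where $\tau$ is the exchange rate.
\end{remark}

\subsection{Basic feasibility}\label{sec:bf}
We now drop Assumption~\ref{ass:cond}. Following \cite{BeckHallak,LLRS}, a point
$x\in\X$ is \emph{basic feasible} if it is stationary on $\X(y)$ for every $y\in\Y$
with $I_1(x)\subseteq I_0(y)$ and $|I_0(y)|=s$. The same critical radius governs this
local condition.

\begin{theorem}\label{th:bf}
Let $f$ be continuously differentiable, let the $g_i$ be strictly convex, and let $D$
be arbitrary. If $\rho\ge2(m+1)$ and $(x^*,y^*)$ is $\N_\rho$-stationary, then $x^*$
is basic feasible. For $s\ge m+1$ and $n\ge s+m+1$, no smaller radius has this
property on all instances.
\end{theorem}
\begin{proof}
Suppose that $x^*$ is not basic feasible. Then there is $z\in X$ with
$|I_1(x^*)\cup I_1(z)|\le s$ such that $d=z-x^*$ satisfies $\nabla f(x^*)^\top d<0$.
Let $G$ consist of the rows of $A$, the rows $\nabla g_i(x^*)^\top$ and the row
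$\nabla f(x^*)^\top$, and let $E_1=I_1(z)\setminus I_1(x^*)$. By Carath\'eodory's
theorem for cones in $\R^{m+1}$, there are $\lambda_i\ge0$, at most $m+1$ of them
nonzero, with
\[
\sum_{i\in E_1}\lambda_id_iGe_i=\sum_{i\in E_1}d_iGe_i.
\]
Put $d_i'=\lambda_id_i$ on $E_1$ and $d_i'=d_i$ elsewhere, so that $Gd'=Gd$.

For small $t>0$, the point $w=x^*+td'$ belongs to $X$. Indeed, each $w_i$ lies between
$x_i^*$ and $z_i$, and $Aw=A(x^*+td)\in C$. Inactive constraints $g_i$ stay inactive.
If $g_i(x^*)=0$, strict convexity gives
$\nabla g_i(x^*)^\top d'=\nabla g_i(x^*)^\top d<g_i(z)\le0$.

Lemma~\ref{lem:support}(i), applied to $V=I_1(x^*)\cup I_1(w)$, gives
$\hat y\in\Y_\rho(y^*)$ with $x^*,w\in\X(\hat y)$. Thus
$(x^*,\hat y)\in\N_\rho(x^*,y^*)$, and $x^*$ must be stationary on $\X(\hat y)$. This
contradicts $\nabla f(x^*)^\top(w-x^*)=t\nabla f(x^*)^\top d<0$.

For the last assertion, let $X=\{x\mid x_1=\cdots=x_{m+1}\}$,
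$z=e_1+\cdots+e_{m+1}$ and $f(x)=\norm{x-z}^2$. Take $x^*=0$, and let $I_0(y^*)$
consist of $s$ indices larger than $m+1$. If $\rho\le2m+1$, then
Lemma~\ref{lem:support}(ii) shows that $x_1=\cdots=x_{m+1}=0$ on every neighboring set
$\X(\hat y)$. Hence $(x^*,y^*)$ is even $\N_\rho$-optimal. However, $x^*$ is not
stationary on any support containing $1,\ldots,m+1$.
\end{proof}

\begin{remark}
Together with Proposition~\ref{prop:known}, Theorem~\ref{th:bf} shows that, for this
class of constraints, the requirement $\rho\ge2(s-\delta^*)$ in \cite{LLRS} can be
replaced by $\rho\ge2\min\{s-\delta^*,m+1\}$. The same then holds for the optimality
condition of Lu and Zhang \cite{LuZhang}, which coincides with basic feasibility when
stationarity on each $\X(y)$ is equivalent to the KKT conditions
\cite[Section 4]{LLRS}. For instance, $\rho=4$ is enough for one budget constraint
and arbitrary bounds, whatever the value of $s$.
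\end{remark}

\section{Conclusions}\label{sec:concl}
We have shown that the radius needed by a Hamming neighborhood search is set by the
number of side constraints. Below $2(m+1)$, the search can stop at a point that is not
basic feasible, or at one that is worse than a much sparser feasible point. From
$2(m+1)$ on, it reaches basic feasible points and, for well-conditioned problems with
$s$ large enough, it matches the best $k$-sparse value while satisfying all the
constraints exactly.

Without bounds on the variables and for $s\ge2r+m$, inequality \eqref{eq:law} is the
exact relation among radius, sparsity, conditioning and number of constraints. In the
remaining cases our necessary and sufficient conditions differ by a shift of $m$, in
$s$ or in $k$, and the exact thresholds are open.

\appendix
\section{On minimum-norm solutions with two cardinality constraints}\label{sec:app}
We prove Lemma~\ref{lem:two}. The first step, which compares two expected determinants
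through the Cauchy--Binet formula, is the volume sampling argument of Avron and
Boutsidis \cite{AB}, in the form given for general base measures by Nikolov, Singh and
Tantipongpipat \cite{NST}. There the two expansions are compared term by term. We
instead bound the norm of a contraction operator on a weighted exterior algebra.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
By appending zero columns to $G$ and zero entries to $v$, we may assume $|E_h|=N_h$.
Write $\nu_h=\norm{v_{E_h}}$, and let $\Gamma$ be the claimed bound on $\norm{w}^2$. The
functions $c_h(j)=1+(N_h-r_h)/(r_h-j)$ are nondecreasing and convex on $[0,m]$, so
\begin{equation}\label{eq:Gamma}
c_1(j_1)\nu_1^2+c_2(j_2)\nu_2^2\le\Gamma
\qquad\text{whenever } j_1,j_2\ge0,\ j_1+j_2\le m.
\end{equation}
If $G=0$, take $w=0$. Otherwise, deleting dependent rows lowers $m$ and does not
increase $\Gamma$, so we may assume that $G$ has rank $m+1$.

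\medskip\noindent\emph{Expected determinants.}
Choose $r_h$ indices of $E_h$ uniformly at random, independently for $h=1,2$, and let
$U$ be the set of chosen indices. A set $B$ with $|B\cap E_h|=j_h\le m+1$ is contained
in $U$ with probability
\[
\pi(B)=\pi(j_1,j_2)=\prod_{j<j_1}\frac1{c_1(j)}\prod_{j<j_2}\frac1{c_2(j)}>0.
\]
Let $b=Gv$ and $M_U=G_UG_U^\top$, where $G_U$ consists of the columns indexed by $U$.
The identity $b^\top\adj(M_U)b=\det(M_U+bb^\top)-\det M_U$ and the Cauchy--Binet formula
give
\begin{equation}\label{eq:CB}
\begin{aligned}
\mathbb E\,[\det M_U]&=\sum_{|B|=m+1}\pi(B)\,(\det G_B)^2>0,\\
\mathbb E\,[b^\top\adj(M_U)b]&=\sum_{|B|=m}\pi(B)\,(\det[\,b\ \ G_B\,])^2.
\end{aligned}
\end{equation}

Consider the exterior powers of $\R^E$ of degree at most $m+1$. They split orthogonally
according to the numbers $j_1$ and $j_2$ of factors taken from $\R^{E_1}$ and
$\R^{E_2}$. Multiply the standard inner product on the summand of type $(j_1,j_2)$ by
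$\pi(j_1,j_2)$, and call the resulting norm $\norm{\cdot}_\pi$. Let $\iota_v$ be the
contraction
\[
\iota_v(a_0\wedge\cdots\wedge a_m)=\sum_{i=0}^m(-1)^i(v^\top a_i)\,
a_0\wedge\cdots\wedge a_{i-1}\wedge a_{i+1}\wedge\cdots\wedge a_m.
\]
Let $\omega_G$ be the exterior product of the rows of $G$. Its coordinates are the minors
$\det G_B$. By Laplace expansion, those of $\iota_v\omega_G$ are the minors
$\det[\,b\ \ G_B\,]$. Hence the two expectations in \eqref{eq:CB} equal
$\norm{\omega_G}_\pi^2$ and $\norm{\iota_v\omega_G}_\pi^2$.

\medskip\noindent\emph{Norm of the contraction.}
We claim that
\begin{equation}\label{eq:contr}
\norm{\iota_v\omega}_\pi^2\le\Gamma\norm{\omega}_\pi^2
\qquad\text{for every $\omega$ of degree } m+1.
\end{equation}
Write $v=\nu_1u_1+\nu_2u_2$ with unit vectors $u_h\in\R^{E_h}$, and complete each $u_h$
to an orthonormal basis of $\R^{E_h}$. Distinct exterior monomials in these basis vectors
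are orthogonal for the weighted inner product. Each monomial has one of the forms $\psi$,
$u_1\wedge\psi$, $u_2\wedge\psi$, $u_1\wedge u_2\wedge\psi$, where $\psi$ contains neither
$u_1$ nor $u_2$. Contraction does not change $\psi$, so the parts of $\omega$ with
different $\psi$ are orthogonal and have orthogonal images. It is thus enough to prove
\eqref{eq:contr} for a single $\psi$, of type $(j_1,j_2)$ say.

If $j_1+j_2=m+1$, then $\omega$ is a multiple of $\psi$ and $\iota_v\omega=0$. In the two
other cases we abbreviate $\pi=\pi(j_1,j_2)$ and $c_h=c_h(j_h)$.

If $j_1+j_2=m$, then $\omega=(\lambda_1u_1+\lambda_2u_2)\wedge\psi$ and
$\iota_v\omega=(\lambda_1\nu_1+\lambda_2\nu_2)\psi$. By the Cauchy--Schwarz inequality,
\[
\norm{\iota_v\omega}_\pi^2=\pi(\lambda_1\nu_1+\lambda_2\nu_2)^2
\le(c_1\nu_1^2+c_2\nu_2^2)\,\pi\Big(\frac{\lambda_1^2}{c_1}+\frac{\lambda_2^2}{c_2}\Big)
=(c_1\nu_1^2+c_2\nu_2^2)\norm{\omega}_\pi^2.
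\]

If $j_1+j_2=m-1$, we may take $\omega=u_1\wedge u_2\wedge\psi$. Then
$\norm{\omega}_\pi^2=\pi/(c_1c_2)$ and $\iota_v\omega=(\nu_1u_2-\nu_2u_1)\wedge\psi$, so
\[
\norm{\iota_v\omega}_\pi^2=\pi\Big(\frac{\nu_1^2}{c_2}+\frac{\nu_2^2}{c_1}\Big)
=(c_1\nu_1^2+c_2\nu_2^2)\norm{\omega}_\pi^2.
\]
In both cases \eqref{eq:contr} follows from \eqref{eq:Gamma}.

\medskip\noindent\emph{Choice of the support.}
By \eqref{eq:CB} and \eqref{eq:contr},
\[
\mathbb E\,\big[b^\top\adj(M_U)b-\Gamma\det M_U\big]\le0.
\]
The sets $U$ with singular $M_U$ contribute nonnegative terms, and $M_U$ is nonsingular
with positive probability. Hence some $U$ has $\det M_U>0$ and
$b^\top M_U^{-1}b\le\Gamma$. Define $w_U=G_U^\top M_U^{-1}b$ and $w_i=0$ for
$i\notin U$. Then $Gw=b$, the vector $w$ has at most $r_h$ nonzero entries in $E_h$, and
$\norm{w}^2=b^\top M_U^{-1}b\le\Gamma$.
\end{proof}

\end{document}
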